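# MM Bridge Regression without Moment Conditions on the Design: Limiting Distribution and the Exact Range of the Oracle Property

Claude

*Autonomous unpublished manuscript*

The MM bridge regression estimator is intended for data with leverage points. Its known limit theory, however, requires a convergent second moment matrix, under which all leverages vanish. We derive the limiting distribution of the global minimizer without this requirement. The explanatory variables may have infinite variance or no mean and, for $\gamma\le 1$, may outnumber the observations. The limit criterion has a Gaussian part and a series generated by the leverage points, and we prove that it has a unique minimizer. For independent explanatory variables with tail index $\alpha$ and a bridge exponent $\gamma<1$, we give a necessary and sufficient condition on the dimension for the oracle property to be attainable. It is never attainable when $\alpha\le\gamma$. At the critical penalty level, the number of falsely selected variables has an explicit Poisson limit.

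*Keywords*: Bridge regression, Infinite variance, Leverage points, MM estimator, Oracle property, Poisson limit.

## 1 Introduction

We study the model

$$y_i=\mathbf x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are iid and independent of the $n\times p$ design matrix $X$. The design may be fixed or random, and $p$ may depend on $n$. The nonzero coordinates of $\beta_0$ are those in $S=\{1,\dots,s\}$. Given a bounded loss $\rho$, a scale estimate $\hat\sigma$, an exponent $\gamma>0$ and $\lambda_n\ge0$, the MM bridge regression (MM-BR) estimator $\hat\beta$ is any measurable global minimizer over $R^p$ of

$$L_n(\beta)=\hat\sigma^2\sum_{i=1}^n\rho\Big(\frac{y_i-\mathbf x_i^T\beta}{\hat\sigma}\Big)+\lambda_n\sum_{j=1}^p|\beta_j|^\gamma. \tag{2}$$

This combines the MM loss of Yohai (1987) with the penalty of Frank and Friedman (1993).

Following Knight and Fu (2000), Arslan (2015, Proposition 2) obtained the limit of $\sqrt n(\hat\beta-\beta_0)$ for fixed $p$, a compact parameter space and $n^{-1}X^TX\to C$. Smucler and Yohai (2017) obtained the limit and the oracle property without compactness, for fixed $p$ and iid rows with finite second moments. Smucler (2016) proved asymptotic normality of unpenalized MM estimators in growing dimension when the leverages are small. For $p>n$, Loh (2017) and Mei et al. (2018) studied stationary points of nonconvex robust criteria in a bounded region. Beyhum and Portier (2022) gave rates for $L_1$-penalized global minimizers with bounded explanatory variables.

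The closest work for explanatory variables with infinite variance is that of Davis et al. (1992) and Davis and Wu (1997). They showed that unpenalized M-criteria converge locally to a series over a Poisson process, and the series in our limit goes back to them. To our knowledge, that approach reaches the global minimizer only through convexity. Johansen and Nielsen (2019) proved boundedness in probability for nonconvex criteria under a condition on the frequency of small regressors.

The purpose of this paper is to remove the second moment condition and the restriction to fixed $p$ from the limit theorem for (2), and to determine what then remains of the oracle property. The main difficulty is to exclude distant minimizers of a bounded loss. We do so with an inequality that holds for every design.

Section 2 gives this inequality and the limit theorem. Section 3 gives the sharp results for power tails, and Section 4 discusses their scope. Proofs are in the Appendix.

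## 2 MM-BR Estimation for General Designs

### 2.1 Assumptions and Notation

Write $\rho_\sigma(r)=\sigma^2\rho(r/\sigma)$. We assume the following throughout.

A1: $\rho$ is even, twice continuously differentiable, nondecreasing on $[0,\infty)$, zero only at $0$, and constant outside a bounded interval.

A2: The errors have a density. There are $c_0>0$ and a compact interval $I\subset(0,\infty)$ with an interior point $\sigma_0$ such that
$$E\rho_\sigma(\varepsilon-v)-E\rho_\sigma(\varepsilon)\ge c_0\min(v^2,1),\qquad v\in R,\ \sigma\in I.$$

A3: $\hat\sigma\to\sigma_0$ in probability.

The bisquare loss satisfies A1. Assumption A2 follows from the usual condition of MM theory, that the error density is even, nonincreasing on $[0,\infty)$ and strictly decreasing near $0$ (see the Appendix). It implies $E\rho_\sigma'(\varepsilon)=0$ for $\sigma\in I$. Put
$$\bar\rho=\rho_{\sigma_0},\qquad A=E\bar\rho'(\varepsilon)^2,\qquad B=E\bar\rho''(\varepsilon),\qquad M=\sup|\rho''|.$$
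Both $A$ and $B$ are positive under A2.

For $\delta\in R^p$ define
$$G_\sigma(\delta)=\sum_{i=1}^n\{\rho_\sigma(\varepsilon_i-\mathbf x_i^T\delta)-\rho_\sigma(\varepsilon_i)\},\qquad D(\delta)=\sum_{i=1}^n\min\{(\mathbf x_i^T\delta)^2,1\},$$
and let $\hat\delta=\hat\beta-\beta_0$.

Choose $q$ with $\max(s,1)\le q\le p$ and let $T=\{q+1,\dots,p\}$. Rank the columns $X_j$, $j\in T$, by decreasing Euclidean norm, and give the column of rank $k$ the weight $w_j=1+\log k$. Put
$$P_T(\delta)=\sum_{j\in T}|\delta_j|^\gamma,\qquad \Lambda_n=\max_{j\in T}\|X_j\|^\gamma w_j^{1-\gamma/2}.$$
If the rows of $X$ are independent, let $D^*(\delta)=D(\delta)+E\{D(\delta)\mid X_T\}$. Otherwise let $D^*=D$.

### 2.2 Asymptotic Properties of the MM-BR Estimator

*Consistency.* The first result places no condition on $X$.

**Proposition 1.** *There are constants $c,K>0$, depending only on $\rho$, $I$ and $c_0$, such that for all $n,p,q$ and $t\ge0$, with probability at least $1-e^{-t}$,*

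$$G_\sigma(\delta)\ge cD^*(\delta)-K(q+t)-K\sum_{j\in T}\min\{w_j,\ w_j^{1/2}\|X_j\||\delta_j|\} \tag{3}$$

*for all $\delta\in R^p$ and $\sigma\in I$. Suppose also that $\hat\sigma\in I$, and that either $T$ is empty, or $\gamma\le1$ and $\lambda_n\ge2K\Lambda_n$. Then, on the same event,*

$$cD^*(\hat\delta)+\tfrac12\lambda_nP_T(\hat\delta)\le K(q+t)+\lambda_n\sum_{j\le s}\big(|\beta_{0j}|^\gamma-|\hat\beta_j|^\gamma\big). \tag{4}$$

For such penalties, $D(\hat\delta)/n\to0$ in probability whenever $q+\lambda_n\sum_j|\beta_{0j}|^\gamma=o(n)$. No factor $\log n$ appears in (4), which is what allows us to derive a limiting distribution.

Inequality (3) also shows that A3 does not restrict the design. Let $\rho^*$ be a loss satisfying A1 and A2 for which $E\rho^*(\varepsilon/\sigma)$ decreases strictly through $1/2$ at $\sigma_0$. Take $k_n\ge \max(s,1)$ with $k_n\log(ep)=o(n)$. By (3) and the law of large numbers, the minimum of $n^{-1}\sum_i\rho^*((y_i-\mathbf x_i^T\beta)/\sigma)$ over $k_n$-sparse $\beta$ tends to $E\rho^*(\varepsilon/\sigma)$ for each $\sigma\in I$. This minimum is monotone in $\sigma$, so the scale at which it crosses $1/2$ satisfies A3.

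*Limiting distribution and sparsity.* From now on $q$, $s$ and the nonzero coefficients are fixed. Take constants $a_{nj}\to\infty$, $j\le q$. Let $\mathbf z_{n1},\dots,\mathbf z_{nn}$ be the vectors $(x_{ij}/a_{nj})_{j\le q}$ in order of decreasing length. Set $\mathbf z_{nk}=\mathbf 0$ for $k>n$ and $\Gamma_n=\sum_k\mathbf z_{nk}\mathbf z_{nk}^T$.

A4: $(\Gamma_n,\mathbf z_{n1},\mathbf z_{n2},\dots)\to_d(\Gamma,\mathbf z_1,\mathbf z_2,\dots)$ in the product topology, and almost surely $\Gamma-\sum_{k\le l}\mathbf z_k\mathbf z_k^T$ is nonsingular for every finite $l$.

A5: The limits $\mu_j=\lim\lambda_n/a_{nj}$ for $j\le s$, and $\tau_j=\lim\lambda_n/a_{nj}^\gamma$ for $s<j\le q$, exist and are finite. Either $T$ is empty, or $\gamma\le1$, $\lambda_n>0$ and $\Lambda_n/\lambda_n\to0$ in probability. For every $\eta>0$,

$$\sup_\delta\big\{\lambda_n\min(\|\delta_S\|,1)-\eta D^*(\delta)-\eta\lambda_nP_T(\delta)\big\}=O_p(1). \tag{5}$$

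If $\|X_j\|=O_p(a_{nj})$, the convergence in A4 is automatic along subsequences. The second part of A4 says that no direction is determined by finitely many observations alone. Condition (5) involves only the design and the penalty. It controls the shrinkage of the nonzero coefficients and is void when $\lambda_n=0$.

Let $C=\Gamma-\sum_{k\ge1}\mathbf z_k\mathbf z_k^T$, which may be singular or zero. Given the limit in A4, let $\mathbf W\sim N_q(\mathbf 0,AC)$ and copies $e_1,e_2,\dots$ of $\varepsilon$ be independent. Define

$$\begin{aligned}V(\mathbf u)={}&-\mathbf u^T\mathbf W+\frac B2\mathbf u^TC\mathbf u+\sum_{k\ge1}\{\bar\rho(e_k-\mathbf z_k^T\mathbf u)-\bar\rho(e_k)\}\\&+\gamma\sum_{j\le s}\mu_j\,\mathrm{sgn}(\beta_{0j})|\beta_{0j}|^{\gamma-1}u_j+\sum_{s<j\le q}\tau_j|u_j|^\gamma.\end{aligned} \tag{6}$$

The oracle estimator $\tilde\beta$ minimizes (2) with $\lambda_n=0$ and $\hat\sigma=\sigma_0$, using only the columns in $S$.

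**Proposition 2.** *Under A1–A5 the following hold.*

*(i) $P(\hat\beta_j=0\text{ for all }j\in T)\to1$.*

*(ii) Almost surely $V$ has exactly one minimizer, and*
$$\big(a_{nj}(\hat\beta_j-\beta_{0j})\big)_{j\le q}\to_d\arg\min_{\mathbf u}V(\mathbf u).$$

*(iii) If $q=s$ and all $\mu_j=0$, then $a_{nj}(\hat\beta_j-\tilde\beta_j)\to0$ in probability for $j\le s$.*

The earlier limit laws correspond to $\mathbf z_k\equiv\mathbf 0$. To see this, let $p=q$ and let $n^{-1}\sum_i\mathbf x_i\mathbf x_i^T\to C$ with $C$ nonsingular. Then $\max_i\|\mathbf x_i\|^2/n\to0$, so A4 holds with $a_{nj}=\sqrt n$. Also $\liminf D^*(\delta)/n>0$ for each $\delta\ne\mathbf 0$. This is immediate for iid rows, and for fixed rows it follows from Arslan's identifiability assumption, since the expected excess loss is at most a multiple of $D$. Equicontinuity on the unit sphere and $D^*(\theta\delta)\ge\min(\theta^2,1)D^*(\delta)$ give $D^*(\delta)\ge cn\min(\|\delta\|^2,1)$ for large $n$. Hence (5) holds when $\lambda_n=O(\sqrt n)$.

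Under A2, part (ii) therefore yields all three cases of Proposition 2 of Arslan (2015), with the factor $\gamma$ that appears in its proof. Taking $q=s$ yields the MM-bridge oracle property of Smucler and Yohai (2017).

## 3 Explanatory Variables with Power Tails

In this section $0<\gamma<1$, $s\ge1$, and there are $m=p-s\ge1$ irrelevant variables.

A6: The entries of $X$ are iid with a fixed symmetric law, and $u^\alpha P(|x_{11}|>u)\to1$ as $u\to\infty$, for some $\alpha>0$.

Define
$$a_n=\begin{cases}n^{1/\alpha},&\alpha<2,\\(n\log n)^{1/2},&\alpha=2,\\n^{1/2},&\alpha>2,\end{cases}\qquad b_n=(nm)^{1/\alpha},\qquad\omega_n=\min(n,a_n).$$
Here $a_n$ is the rate of the oracle estimator and $b_n$ is the order of the largest irrelevant entry. We call $\hat\beta$ *sparse* if $P(\hat\beta_j=0\text{ for all }j>s)\to1$. It has the *oracle property* if also $a_n(\hat\beta_S-\tilde\beta)\to0$ in probability.

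**Proposition 3.** *Under A1–A3 and A6, some sequence $\lambda_n$ gives the oracle property if and only if*

$$b_n^\gamma=o(\omega_n). \tag{7}$$

*If (7) fails, no data-dependent $\lambda_n$ gives the oracle property, and no deterministic $\lambda_n$ gives even a sparse estimator with $a_n(\hat\beta_S-\beta_{0S})=O_p(1)$.*

In terms of the dimension, (7) reads as follows.

| Tail index | The oracle property is attainable if and only if |
|---|---|
| $\alpha\le\gamma$ | never |
| $\gamma<\alpha\le1$ | $m=o(n^{\alpha/\gamma-1})$ |
| $1<\alpha<2$ | $m=o(n^{1/\gamma-1})$ |
| $\alpha=2$ | $m=o(n^{1/\gamma-1}(\log n)^{1/\gamma})$ |
| $\alpha>2$ | $m=o(n^{\alpha/(2\gamma)-1})$ |

With Cauchy tails, for example, the range is $m=o(n^{3/7})$ for $\gamma=0.7$ and $m=o(n^3)$ for $\gamma=1/4$. The obstruction is that one huge irrelevant entry lets a tiny coefficient fit one observation exactly. The next result counts how often such entries lead to selection. Let
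$$g(e)=\sup_{v\ne0}\frac{\bar\rho(e)-\bar\rho(e-v)}{|v|^\gamma},$$
which is bounded, and positive for $e\ne0$.

**Proposition 4.** *Assume A1–A3 and A6. Suppose that $m\to\infty$, that $a_nm^\zeta=O(b_n)$ for some $\zeta>0$, and that $\lambda_n=o(\omega_n)$. If $\lambda_n/b_n^\gamma\to\tau\in(0,\infty)$, then all variables in $S$ are selected with probability tending to one, and*
$$\#\{j>s:\hat\beta_j\ne0\}\to_d\mathrm{Poisson}\big(\tau^{-\alpha/\gamma}E\,g(\varepsilon)^{\alpha/\gamma}\big).$$

The condition involving $\zeta$ is automatic for $\alpha<2$. For $\alpha\ge2$ it holds if $m\ge n^\theta$ for some $\theta>\alpha/2-1$.

## 4 Conclusions and discussion

We have extended the limit theorem for the MM-BR estimator to designs whose leverages do not vanish. Heavy tails in the relevant variables improve the rate of estimation, while heavy tails in the irrelevant ones limit the dimension at which selection is possible. Proposition 3 shows how small $\gamma$ must be for a given tail index and dimension.

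The results concern global minimizers, and we make no claim that a given algorithm finds them. All observations, including the leverage points, are assumed to follow (1). Proposition 1 allows any $s$, but Propositions 2–4 keep $s$ fixed.

## Appendix

The constants $c,K$ may change from line to line.

*Preliminaries.* A minimizer of (2) exists by coercivity if $\lambda_n>0$. If $\lambda_n=0$, take a minimizing sequence along which each residual converges or diverges. The finite limits are attained by some $\beta$, and that $\beta$ is a minimizer.

To verify A2 for a density $f$ as in Section 2.1, choose $0<r_1<r_2$ in the range where $f$ is strictly decreasing, and choose $I$, so that $\rho_\sigma'\ge c$ on $[r_1,r_2]$ for $\sigma\in I$. The even function $E\rho_\sigma(\varepsilon-v)$ has derivative
$$\int_0^\infty\rho_\sigma'(r)\{f(r-v)-f(r+v)\}\,dr.$$
This is nonnegative for $v\ge0$. For $0\le v\le(r_2-r_1)/3$ it is at least $2cv\{f(r_1+v)-f(r_2-v)\}\ge c'v$. Integration gives A2.

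Let $\xi_i$ be independent random signs. We use three standard facts.

(a) If the $\phi_i$ are 1-Lipschitz and vanish at $0$, then $E\sup_v|\sum\xi_i\phi_i(v_i)|\le2E\sup_v|\sum\xi_iv_i|$ over any set of vectors (Ledoux and Talagrand, 1991, Theorem 4.12).

(b) For a class of subsets $J$ of an $N$-point set with VC dimension at most $d$, $E\sup_J|\sum_{i\in J}\xi_i|\le K\sqrt{dN}$ (Boucheron et al., 2013, Chapter 13).

(c) If $Y=\sup_v|\sum\xi_iv_i|$ over a set of vectors with $\|v\|^2\le k$, then $P(Y>EY+u)\le e^{-u^2/(8k)}$ (ibid., Theorem 6.10).

The proof of the next lemma uses the leave-one-out leverage calculation of Cohen et al. (2015). Separating large coordinates by subsample leverages is an idea of Clarkson et al. (2019), and averaging over subsamples that avoid a given set follows Clarkson and Shor (1989). For $v\in R^n$ we also write $D(v)=\sum\min(v_i^2,1)$.

**Lemma 1.** *Let $\mathcal V\subset R^n$ be a subspace of dimension at most $d$, where $d\ge1$. Let $\phi$ be absolutely continuous with $|\phi'|\le1$ and $\int|\phi'|\le1$. For fixed reals $e_i$ put $Z(v)=\sum\xi_i\{\phi(e_i-v_i)-\phi(e_i)\}$. There is an absolute constant $K_0$ such that, for $0<\theta\le1$,*
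$$E\exp\sup_{v\in\mathcal V}\{\theta|Z(v)|-K_0\theta^2D(v)\}\le e^{K_0d}.$$

*Proof.* Fix $k\ge4d$. Let $R$ contain each index independently with probability $\pi=d/k$, and put
$$h_i(R)=\sup\{v_i^2:v\in\mathcal V,\ \|v_R\|\le1\}\in[0,\infty].$$
For $i\in R$ these are ordinary leverages, so $\sum_{i\in R}h_i(R)\le d$. For $i\notin R$ we have $h_i(R\cup\{i\})=h_i(R)/(1+h_i(R))$, read as $1$ if $h_i(R)=\infty$. In both cases $\min(h_i(R),1)\le2h_i(R\cup\{i\})$.

Call $R$ admissible if $\sum_i\min(h_i(R),1)\le12k$, and let
$$\mathcal V_R=\{v\in\mathcal V:D(v)\le k,\ \|v_R\|^2\le4d\}.$$
Fix $v\in\mathcal V$ with $D(v)\le k$. The set $J=\{i:|v_i|>1\}$ has at most $k$ elements, so $R$ avoids it with probability at least $(1-\pi)^k\ge e^{-2d}$. Conditionally on this, $E\|v_R\|^2\le d$ and
$$\sum_{i\notin J}Eh_i(R\cup\{i\})=\pi^{-1}E\sum_{i\in R}h_i(R)\le k.$$
Thus the conditional mean of $\sum_i\min(h_i(R),1)$ is at most $3k$. Markov's inequality gives

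$$P(R\text{ is admissible and }v\in\mathcal V_R)\ge e^{-2d}/2. \tag{8}$$

Now fix an admissible $R$. Let $Y_R=\sup_{\mathcal V_R}|Z|$ and $Q=\{i:h_i(R)>1\}$, so that $|Q|\le12k$. For $i\in Q$ write
$$\phi(e_i-v_i)-\phi(e_i)=\int\phi'(a)\big(1\{v_i<e_i-a\}-1\{0<e_i-a\}\big)\,da.$$
For each $a$ the sets $\{i:v_i<e_i-a\}$, $v\in\mathcal V$, have VC dimension at most $d+1$. By (b), the indices in $Q$ contribute at most $K\sqrt{dk}$ to $EY_R$.

For $i\notin Q$ we have $v_i=\mathbf f_i^Tv_R$ on $\mathcal V$, with $\|\mathbf f_i\|^2=h_i(R)$. By (a), these indices contribute at most $4\sqrt d\,E\|\sum_{i\notin Q}\xi_i\mathbf f_i\|\le4\sqrt{12dk}$.

Since $|\phi(e_i-v_i)-\phi(e_i)|\le\min(|v_i|,1)$, fact (c) now gives $Ee^{\theta Y_R}\le e^{K(d+\theta^2k)}$. Let $Y(k)=\sup\{|Z(v)|:v\in\mathcal V,\ D(v)\le k\}$. By (8), for every choice of signs,
$$e^{\theta Y(k)}\le2e^{2d}E_R\big[1\{R\text{ admissible}\}e^{\theta Y_R}\big].$$
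Hence $Ee^{\theta Y(k)}\le e^{K(d+\theta^2k)}$. Finally, split $\mathcal V$ at the levels $D(v)=2^{l+2}d/\theta^2$, $l\ge0$. The expectation in the lemma is at most
$$e^{5Kd}+\sum_{l\ge1}\exp\{Kd+(2K-K_0)2^{l+1}d\},$$
which is below $e^{K_0d}$ for large $K_0$. ∎

**Lemma 2.** *Let $X$ have $d$ columns. With probability at least $1-e^{-t}$, $G_\sigma(\delta)\ge c_0D(\delta)/2-K(d+t)$ for all $\delta$ and all $\sigma\in I$. If the rows are independent, then with probability at least $1-e^{-t}$, $ED(\delta)\le3D(\delta)+K(d+t)$ for all $\delta$.*

*Proof.* For the first claim condition on $X$, and let $G_\sigma^\xi$ be $G_\sigma$ with its terms multiplied by the $\xi_i$. Symmetrization with an independent copy of the errors gives
$$E\exp\Big(\theta\sup_{\delta,\sigma}\{EG_\sigma-G_\sigma-c_0D/2\}\Big)\le E\exp\Big(\theta\sup_{\delta,\sigma}\{2|G_\sigma^\xi|-c_0D/2\}\Big).$$
With $\sigma_1=\min I$, write $\rho_\sigma=\rho_{\sigma_1}+\int_{\sigma_1}^\sigma\partial_u\rho_u\,du$. The functions $\rho_{\sigma_1}$ and $\partial_u\rho_u(r)=2u\rho(r/u)-r\rho'(r/u)$ have uniformly bounded derivatives in $r$, supported in a common compact set. Given the errors, $\sup_\sigma|G_\sigma^\xi|$ is therefore at most $K$ times an average of processes $|Z|$ as in Lemma 1. For a small constant $\theta$, Jensen's inequality and Lemma 1 bound the right side by $e^{K_0d}$. Markov's inequality and A2 give the claim.

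For the second claim, let $D'$ be computed from an independent copy of $X$. Then $ED-3D$ is the conditional mean of $2(D'-D)-(D'+D)$. Randomly exchanging corresponding rows gives
$$E\exp\Big(\theta\sup_\delta\{ED-3D\}\Big)\le E\exp\Big(2\theta\sup_\delta\Big\{2\Big|\sum_i\xi_i\min((\mathbf x_i^T\delta)^2,1)\Big|-D\Big\}\Big).$$
Apply Lemma 1 with $\phi(v)=\min(v^2,1)/2$, $e_i=0$ and a small $\theta$, and then Markov's inequality. ∎

*Proof of Proposition 1.* Condition on $X_T$. For $J\subset T$ put $w(J)=\sum_{j\in J}w_j\ge|J|$. Apply Lemma 2 to the columns $\{1,\dots,q\}\cup J$, with $t+2+2w(J)$ in place of $t$. Since $\sum_Je^{-2w(J)}\le\prod_k(1+e^{-2}k^{-2})<e$, with probability at least $1-e^{-t}$,

$$G_\sigma(\delta)\ge cD^*(\delta)-K\{q+t+w(T\cap\mathrm{supp}\,\delta)\}\quad\text{for all }\delta,\sigma. \tag{9}$$

We pass to (3) by Maurey's random rounding (Pisier, 1981). Zero columns can be ignored. Fix $\delta$, let $N$ be the sum over $T$ in (3), and put $r_j=w_j^{1/2}/\|X_j\|$. Independently for each $j\in T$ with $|\delta_j|<r_j$, replace $\delta_j$ by $r_j\,\mathrm{sgn}(\delta_j)$ with probability $|\delta_j|/r_j$, and by $0$ otherwise. With $E'$ denoting the mean over the rounding, the resulting vector $\delta'$ satisfies
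$$E'\delta'=\delta,\qquad E'w(T\cap\mathrm{supp}\,\delta')=N,\qquad E'\|X(\delta'-\delta)\|^2\le N.$$
Taylor's formula gives $E'G_\sigma(\delta')\le G_\sigma(\delta)+MN/2$. Since $\delta'-\delta$ is supported in $T$, we also have $D^*(\delta)\le2D^*(\delta')+4\|X(\delta'-\delta)\|^2$. Averaging (9) at $\delta'$ proves (3).

For $\gamma\le1$, the bound $\min(w,w^{1/2}z)\le w^{1-\gamma/2}z^\gamma$ gives $N\le\Lambda_nP_T(\delta)$. Then (4) follows from $L_n(\hat\beta)\le L_n(\beta_0)$. ∎

*Proof of Proposition 2.*

*Step 1: a first bound.* The last sum in (4) is at most $K\min(\|\hat\delta_S\|,1)$. Hence (4) and (5) give

$$D^*(\hat\delta)+\lambda_nP_T(\hat\delta)=O_p(1). \tag{10}$$

Using (5) again, $G_{\hat\sigma}(\hat\delta)\le K\lambda_n\min(\|\hat\delta_S\|,1)=O_p(1)$.

*Step 2: sparsity.* Suppose $\hat\beta_j\ne0$ for some $j\in T$. Stationarity gives $\hat\beta_j\partial_jG_{\hat\sigma}(\hat\delta)=-\gamma\lambda_n|\hat\beta_j|^\gamma$. Setting $\hat\beta_j$ to zero cannot decrease $L_n$, so Taylor's formula gives $(1-\gamma)\lambda_n|\hat\beta_j|^\gamma\le M\|X_j\|^2\hat\beta_j^2/2$. For $\gamma<1$ this yields a lower bound of the type found by Chen et al. (2010):

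$$\lambda_n|\hat\beta_j|^\gamma\ge c\big(\lambda_n/\|X_j\|^\gamma\big)^{2/(2-\gamma)}. \tag{11}$$

Since $\|X_j\|^\gamma\le\Lambda_n=o_p(\lambda_n)$, comparison with (10) proves (i).

For $\gamma=1$ we have $|\partial_jG_{\hat\sigma}(\hat\delta)|=\lambda_n$. A gradient step in coordinate $j$ lowers $G_{\hat\sigma}$ by at least $\lambda_n^2/(2M\|X_j\|^2)\ge w_j\lambda_n^2/(2M\Lambda_n^2)$. By (3) and (10), the new value is at least $-O_p(1)-Kw_j$. Thus $w_j\{\lambda_n^2/(2M\Lambda_n^2)-K\}\le O_p(1)$, with a bound not depending on $j$. This has probability tending to zero, which again proves (i).

*Step 3: convergence of the criterion.* For a fixed vector $v$ let $\Psi(\sigma)=\sum_i\rho_\sigma'(\varepsilon_i)v_i$. The variables $\rho_\sigma'(\varepsilon_i)$ and their derivatives in $\sigma$ are bounded and centered on $I$. Therefore $E\Psi(\sigma_0)^2+E\int_I\Psi'(\sigma)^2d\sigma\le K\|v\|^2$, and the Cauchy–Schwarz inequality gives

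$$E\sup_{\sigma\in I}\Psi(\sigma)^2+E\sup_{\sigma\in I,\,\sigma\ne\sigma_0}\frac{|\Psi(\sigma)-\Psi(\sigma_0)|^2}{|\sigma-\sigma_0|}\le K\|v\|^2. \tag{12}$$

Relabel the errors in the order of the $\mathbf z_{nk}$. They remain iid and independent of $X$. Let
$$U_n(\mathbf u,\sigma)=\sum_k\{\rho_\sigma(\varepsilon_k-\mathbf z_{nk}^T\mathbf u)-\rho_\sigma(\varepsilon_k)\},$$
and expand each term to first order with integral remainder. The linear part is controlled by (12). For the remainder, use $\mathrm{tr}\,\Gamma_n=O_p(1)$ and $\sup_r|\rho''(r/\sigma)-\rho''(r/\sigma_0)|\to0$ as $\sigma\to\sigma_0$. It follows that $U_n(\cdot,\hat\sigma)-U_n(\cdot,\sigma_0)\to0$ in probability, locally uniformly.

To find the limit of $U_n(\cdot,\sigma_0)$, use a Skorokhod representation and condition on the design, so that the convergence in A4 is deterministic. Choose $l_n\to\infty$ so slowly that $\sum_{k\le l_n}\|\mathbf z_{nk}-\mathbf z_k\|\to0$. Since $\|\mathbf z_{nk}\|^2\le\mathrm{tr}\,\Gamma_n/k$,

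$$\sum_{k>l_n}\mathbf z_{nk}\mathbf z_{nk}^T\to C,\qquad\max_{k>l_n}\|\mathbf z_{nk}\|\to0. \tag{13}$$

The series in (6) converges locally uniformly almost surely. Indeed, its linear part has independent centered terms with summable variances, and its remainders are bounded by $M\|\mathbf z_k\|^2\|\mathbf u\|^2/2$. Identifying $\varepsilon_k$ with $e_k$, the sum of the first $l_n$ terms of $U_n$ converges to this series.

The remaining terms are independent of the first $l_n$. By (13), uniform continuity of $\bar\rho''$ and Chebyshev's inequality, their sum is $-\mathbf u^T\mathbf W_n+B\mathbf u^TC\mathbf u/2+o_p(1)$, locally uniformly. Here $\mathbf W_n=\sum_{k>l_n}\bar\rho'(\varepsilon_k)\mathbf z_{nk}\to_d\mathbf W$ by Lindeberg's theorem.

Let $V_n(\mathbf u)=L_n(\beta_0+\delta)-L_n(\beta_0)$, where $\delta_j=u_j/a_{nj}$ for $j\le q$ and $\delta_T=\mathbf 0$. Its penalty part converges locally uniformly by A5. Hence $V_n\to_dV$ for the topology of locally uniform convergence. This step has not used the nonsingularity in A4.

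*Step 4: tightness.* Let $\Delta_n(\mathbf u)=\sum_k\min\{(\mathbf z_{nk}^T\mathbf u)^2,1\}$. In the representation above, (13) shows that $\Delta_n$ converges locally uniformly to
$$\Delta(\mathbf u)=\mathbf u^TC\mathbf u+\sum_k\min\{(\mathbf z_k^T\mathbf u)^2,1\}.$$
By A4, each unit vector $\mathbf u$ has $\mathbf u^TC\mathbf u>0$ or $\mathbf z_k^T\mathbf u\ne0$ infinitely often. So $\Delta(r\mathbf u)\uparrow\infty$ as $r\to\infty$, uniformly on the unit sphere by compactness. Since $\Delta_n$ is nondecreasing along rays, for every $K$,
$$\lim_{r\to\infty}\limsup_nP\Big(\inf_{\|\mathbf u\|\ge r}\Delta_n(\mathbf u)\le K\Big)=0.$$
Put $\hat{\mathbf u}=(a_{nj}\hat\delta_j)_{j\le q}$. By (i) and (10), $\Delta_n(\hat{\mathbf u})=O_p(1)$, so $\hat{\mathbf u}=O_p(1)$. With probability tending to one, $\hat{\mathbf u}$ minimizes $V_n$. Every subsequential weak limit of $(V_n,\hat{\mathbf u})$ therefore consists of $V$ and a minimizer of $V$.

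*Step 5: uniqueness.* We use differentiability of the minimum value; see Cox (2020) for related criteria. Condition on the limit design, and let $\mathbf u,\mathbf u'$ be any two minimizers.

Write $\mathbf W=(AC)^{1/2}\mathbf Y$ with $\mathbf Y$ standard normal. With the other variables fixed, $\inf V$ is concave in $\mathbf Y$, and so is differentiable at almost every point where it is finite. At such a point its gradient is $-(AC)^{1/2}\mathbf u$ for every minimizer $\mathbf u$. Hence $C(\mathbf u-\mathbf u')=\mathbf 0$ almost surely.

Similarly, as a function of $e_k$ alone, $\inf V+\bar\rho(e_k)$ is Lipschitz or identically $-\infty$. Where it is differentiable, its derivative is $\bar\rho'(e_k-\mathbf z_k^T\mathbf u)$ for every minimizer $\mathbf u$. Since $e_k$ has a density, almost surely

$$\bar\rho'(e_k-\mathbf z_k^T\mathbf u)=\bar\rho'(e_k-\mathbf z_k^T\mathbf u')\quad\text{for all }k\text{ and all minimizers }\mathbf u,\mathbf u'. \tag{14}$$

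If $C$ is nonsingular we are done. Otherwise A4 provides infinitely many disjoint blocks of at most $q$ indices whose vectors $\mathbf z_k$, together with the range of $C$, span $R^q$. Since $B>0$, there is a compact interval $J$ with $P(\varepsilon\in J)>0$ inside an open interval on which $\bar\rho''>0$. By the Borel–Cantelli lemma, infinitely many blocks have all their $e_k$ in $J$. As $\mathbf z_k\to\mathbf 0$, in a sufficiently late such block both arguments in (14) lie in the open interval. There $\bar\rho'$ is injective, so $\mathbf z_k^T(\mathbf u-\mathbf u')=0$ throughout the block. Thus $\mathbf u=\mathbf u'$, which proves (ii).

Steps 1–5 also apply to $\tilde\beta$. In case (iii), the two local criteria differ by $o_p(1)$ locally uniformly. The two rescaled estimators then converge jointly to the same minimizer, which proves (iii). ∎

**Lemma 3.** *Assume A6, and take $q=s$ and $a_{nj}=a_n$. Then A4 holds, and (5) holds if $\lambda_n=o(\omega_n)$. Let $N_1\ge\dots\ge N_m$ be the norms of the irrelevant columns. For every $r>0$,*

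$$P(\|X_j\|>u)\le K_r\{nu^{-\alpha}+(a_n/u)^r\},\qquad u>0, \tag{15}$$

$$\max_{k\le m}\frac{N_k}{b_nk^{-1/(2\alpha)}+a_nm^{1/r}}=O_p(1). \tag{16}$$

*Proof.* For $\alpha\ge2$, the weak law of large numbers, with truncation at $a_n$ if $\alpha=2$, shows that $\Gamma_n$ tends to a positive multiple of the identity. Also $\mathbf z_{n1}\to\mathbf 0$ in probability.

For $\alpha<2$, the points $\mathbf x_{iS}/a_n$ converge to a Poisson process with intensity $(\alpha/2)|u|^{-\alpha-1}du$ on each coordinate axis (Resnick, 1987, Proposition 3.21). Points of length at most $\eta$ contribute $O(\eta^{2-\alpha})$ to $\mathrm{tr}\,\Gamma_n$ in mean, so $\Gamma=\sum\mathbf z_k\mathbf z_k^T$. Each axis carries infinitely many points, and A4 follows.

Let $H(u)=E\min(u^2x_{11}^2,1)$. On $(0,1]$ this is of exact order $u^\alpha$, $u^2\log(e/u)$ or $u^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. For real $v,w$,
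$$\min(v^2,1)\le2\min\{(w+v)^2,1\}+2\min\{(w-v)^2,1\}.$$
By independence and symmetry of the entries, it follows that

$$D^*(\delta)\ge\tfrac14nH(\|\delta_S\|_\infty). \tag{17}$$

In each case $nH(u)\ge c\,\omega_n\min(u,1)$ for $u\ge1/a_n$. If $\lambda_n=o(\omega_n)$, the supremum in (5) is therefore eventually at most $\sqrt s\,\lambda_n/a_n\to0$.

Inequality (15) is trivial for $u<a_n$. For $u\ge a_n$ put $Y_i=\min(x_{ij}^2/u^2,1)$. Rosenthal's inequality for independent nonnegative variables gives, for $k\ge1$,
$$P(\|X_j\|>u)\le E\Big(\sum Y_i\Big)^k\le K_k\{nEY_1^k+(nEY_1)^k\}.$$
Here $EY_1^k\le Ku^{-\alpha}$ if $2k>\alpha$, and $nEY_1=nH(1/u)\le K(a_n/u)^{\min(\alpha,1)}$. A large $k$ gives (15).

Finally, $P(N_k>u)\le mP(\|X_j\|>u)/k$. When $u$ is $\kappa$ times the denominator in (16), this is at most $K_r(\kappa^{-\alpha}k^{-1/2}+\kappa^{-r}k^{-1})$. Summing over $k=1,2,4,\dots$ and using the monotonicity of $N_k$ proves (16). ∎

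*Proof of Proposition 3.*

*Sufficiency.* By (16), $\Lambda_n=O_p(d_n)$ with $d_n=b_n^\gamma+a_n^\gamma m^{\gamma/r}\log(em)$. If $\alpha<2$, take $r>\alpha$, so that $d_n=O(b_n^\gamma)$. If $\alpha\ge2$, then (7) bounds $m$ by a power of $n$, and the second term of $d_n$ is $o(a_n)$ for large $r$. In both cases $d_n=o(\omega_n)$. Lemma 3 and Proposition 2 give the oracle property for $\lambda_n=(d_n\omega_n)^{1/2}$.

*Necessity.* Pass to a subsequence on which $b_n^\gamma\ge c\,\omega_n$. Suppose that $\hat\beta$ is sparse with $a_n\hat\delta_S=O_p(1)$, and that either $\lambda_n$ is deterministic or the oracle property holds.

We first bound $\lambda_n$. From $L_n(\hat\beta)\le L_n(\mathbf 0)$ and $\hat\beta_1\to\beta_{01}\ne0$ we get $P(\lambda_n\le Kn)\to1$. Stationarity gives
$$\gamma\lambda_n|\hat\beta_1|^{\gamma-1}=|\partial_1G_{\hat\sigma}(\hat\delta)|.$$
The right side is $O_p(a_n)$, by (12) and $\|X_1\|\|X\hat\delta\|=O_p(a_n)$. Under the oracle property it is $o_p(a_n)$. Indeed, $\partial_1G_{\sigma_0}$ vanishes at the oracle estimator and is $O_p(a_n^2)$-Lipschitz in $\delta_S$, and replacing $\sigma_0$ by $\hat\sigma$ changes it by $o_p(a_n)$, as in Step 3. In either case $P(\lambda_n\le Kb_n^\gamma)\to1$ for a constant $K$.

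For $\kappa\ge1$, let $\mathcal E$ be the event that some irrelevant entry exceeds $\kappa b_n$ in absolute value. Then $P(\mathcal E)\to1-\exp(-\kappa^{-\alpha})>0$. Condition on $\mathcal E$ and on the position $(i,j)$ of the first such entry in a fixed ordering. The law of $X_S$ and of the errors is unchanged. The $|x_{lj}|$, $l\ne i$, are independent and stochastically no larger than $|x_{11}|$. Since $a_n=O(b_n)$, the variable $b_n^{-2}\sum_{l\ne i}x_{lj}^2$ is tight, uniformly in $\kappa$. Moreover,

$$\sum_{l\ne i}|x_{lj}|\,\|\mathbf x_{lS}\|=o_p(a_nb_n). \tag{18}$$

For $\alpha\ge2$ this follows from the Cauchy–Schwarz inequality, because $a_n=o(b_n)$ on the subsequence. For $\alpha<2$, choose $r$ with $\alpha/2<r<\min(\alpha,1)$. The summands have bounded $r$th moments, so the sum is $O_p(n^{1/r})=o_p(a_n^2)$.

Now change the $j$th coordinate of $\hat\beta$ from $0$ to $\varepsilon_i/x_{ij}$. Since $\mathbf x_i^T\hat\delta=o_p(1)$, the loss of observation $i$ changes by $-\bar\rho(\varepsilon_i)+o_p(1)$. The penalty increases by at most $K\kappa^{-\gamma}|\varepsilon_i|^\gamma$. With $v_l=\varepsilon_ix_{lj}/x_{ij}$, the other observations add at most
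$$\Big|\sum_{l\ne i}\rho_{\hat\sigma}'(\varepsilon_l)v_l\Big|+\frac M2\sum_{l\ne i}v_l^2+M\sum_{l\ne i}|v_l||\mathbf x_l^T\hat\delta|.$$
The last term is $o_p(1)$ by (18). For the first, apply (12) to $(x_{lj})_{l\ne i}$, given $X_T$. The total change in $L_n$ is thus at most
$$-\bar\rho(\varepsilon_i)+\kappa^{-\gamma}Y_{n,\kappa}+o_p(1),$$
where the conditional laws of $Y_{n,\kappa}$ are tight uniformly in $n$ and $\kappa$.

Since $\bar\rho(\varepsilon)>0$ almost surely, we can fix $\kappa$ so that this change is negative with conditional probability at least $1/2$ for large $n$. This contradicts the minimality of $\hat\beta$. ∎

*Proof of Proposition 4.* Take $q=s$ and $r=2/\zeta$.

*Reduction to finitely many columns.* By (16), $\max_kk^{\zeta'}N_k/b_n=O_p(1)$ for some $\zeta'>0$. Hence $K\|X_j\|^\gamma w_j^{1-\gamma/2}\le\lambda_n/2$ for all columns whose rank exceeds a random number that is $O_p(1)$. For the other columns, bound the minimum in (3) by $w_j$. Then (4) holds with an additional $O_p(1)$ term, and (10) follows as before.

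By (10) and (17), $a_n\hat\delta_S=O_p(1)$, so all of $S$ is selected with probability tending to one. By (10), $b_n\max_{j>s}|\hat\beta_j|=O_p(1)$. By (10) and (11), the largest rank of a selected irrelevant column is $O_p(1)$. Since $N_1=O_p(b_n)$, (11) also shows that the nonzero values of $b_n|\hat\beta_j|$ are bounded away from zero in probability.

*The largest columns.* Let $X_j^\circ$ be $X_j$ without its entry of largest absolute value, with ties broken at random. Add the squares of the entries of $X_j$ until the sum first exceeds $u^2/2$. If $\|X_j^\circ\|>u$, this does happen, and the squares of the later entries also sum to more than $u^2/2$. By independence,
$$P(\|X_j^\circ\|>u)\le P(\|X_j\|>u/\sqrt2)^2.$$
For $u=\eta b_n$, (15) makes this $O(m^{-2})$. Therefore $\max_{j>s}\|X_j^\circ\|=o_p(b_n)$.

The absolute column maxima are iid, and each exceeds $ub_n$ with probability $(1+o(1))u^{-\alpha}/m$. Divided by $b_n$, they converge to the points $\chi_1>\chi_2>\cdots$ of a Poisson process with mean $u^{-\alpha}$ on $(u,\infty)$. Their row positions are iid uniform, independently of the column norms and of $X_S$. For fixed $k_1$, the maxima of the $k_1$ largest columns thus lie in distinct rows with probability tending to one, and $\mathbf x_{iS}/a_n=o_p(1)$ in those rows.

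*The limit.* Normalize $X_S$ by $a_n$ and these $k_1$ columns by $b_n$. Together they satisfy the convergence part of A4. The limit rows are those of $X_S$, padded with zeros, together with $k_1$ rows whose only nonzero entries are $\pm\chi_k$. Sorting is continuous at this limit, since its nonzero rows have distinct lengths almost surely.

By Step 3, the criterion restricted to these columns converges to
$$V(\mathbf u)+\sum_{k\le k_1}\{\bar\rho(e_k'\mp\chi_kv_k)-\bar\rho(e_k')+\tau|v_k|^\gamma\},$$
where the $e_k'$ are further independent copies of $\varepsilon$. Zero is the only minimizer of the $k$th summand if $\chi_k^\gamma g(e_k')<\tau$, and it is not a minimizer if $\chi_k^\gamma g(e_k')>\tau$. Equality has probability zero.

Outside an event whose limiting probability vanishes as $k_1\to\infty$, the estimator minimizes the restricted criterion. Its rescaled coordinates are tight, and the nonzero irrelevant ones stay away from zero. Letting $n\to\infty$ and then $k_1\to\infty$, the number of false selections converges in distribution to
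$$\sum_{k\ge1}1\{\chi_k^\gamma g(e_k')>\tau\}.$$
By independent marking of the Poisson process, this variable is Poisson with mean $E\{g(\varepsilon)/\tau\}^{\alpha/\gamma}$. ∎
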